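# A Short Proof of Species Tree Identifiability and ASTRAL Consistency under Gene Duplication and Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene duplication and loss (GDL) can make the tree of a gene family disagree with the tree of the species that carry it. Legried, Molloy, Warnow and Roch proved that, under a birth-death model of GDL, the unrooted topology of a binary species tree is nevertheless identifiable. They also proved that ASTRAL/ONE and ASTRAL-multi recover it from sufficiently many independent, error-free gene trees. In this paper, we give one short proof of all three results. It exchanges the ancestors of two gene copies at a speciation event and compares two sums term by term. The same argument covers both estimators and both rooted shapes of a quartet, and its only numerical ingredient is the inequality $2xy\le x^2+y^2$.

**Keywords:** Species trees · gene duplication and loss · identifiability · statistical consistency · quartets · ASTRAL.

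## 1 Introduction

Estimating a species tree from many genes is difficult because the genes need not share its history. Two well-studied causes of disagreement are incomplete lineage sorting (ILS) and gene duplication and loss (GDL) [10].

For ILS, the guarantees of quartet methods have a brief explanation. Under the multispecies coalescent, the likeliest unrooted gene tree on four species agrees with the species tree [1]. The statistical consistency of ASTRAL [12] then follows from the law of large numbers.

For GDL, the corresponding results are due to Legried, Molloy, Warnow and Roch [9], and their proofs are more involved. They treat a random choice of one copy per species (ASTRAL/ONE) separately from a count over all choices (ASTRAL-multi). Each treatment splits again according to whether the rooted species quartet is balanced or a caterpillar. In the balanced case, they classify the coincidences among four ancestral copies and minimize a function of two coincidence probabilities. Markin and Eulenstein [11] and Hill, Legried and Roch [7] extended the theory to a model combining GDL with ILS [14], and Legried [8] studied rooted four-leaf gene trees under GDL. These works also separate the two shapes and enumerate patterns of ancestry.

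In this paper, we prove the three theorems of [9] without that enumeration. As in [9], the species tree is binary, the gene trees are independent and known without error, and GDL is the only source of disagreement. We define the estimators (Section 2), prove a single inequality for weighted quartet counts, and deduce identifiability and the consistency of both estimators (Section 3). We end with remarks on the assumptions (Section 4).

Two of our ingredients come from [9]: tracing copies back to a speciation event, and the positive correlation between the ancestries of sister species. We prove the form of the latter that we need (Lemma 1). The passage from quartets to consistency also follows [9,12]. The closest precursor of our exchange is in [11], where ancestry patterns are paired and their total probabilities compared. The simplification here is to compare individual tuples of ancestors, so that the probability of a pattern is never computed.

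## 2 Species tree estimation from multi-copy gene trees

The data are unrooted binary gene trees $t_1,\dots,t_K$. Each leaf is a gene copy labeled by a species from a set $S$, and a species may label any number of leaves, including none. Four leaves $a,b,c,d$ *display* $ab|cd$ if the path from $a$ to $b$ shares no vertex with the path from $c$ to $d$. We use the classical fact that an unrooted phylogenetic tree is determined by the topologies it induces on its sets of four leaves [4,15].

**ASTRAL-multi** [13]. Given a candidate unrooted tree $\tilde T$ on $S$, form $\tilde T_{ext}$ by attaching all copies from each species to the leaf for that species. The score of $\tilde T$ is the number of pairs $(g,\mathcal J)$ in which $\mathcal J$ is a set of four leaves of $t_g$, and $t_g$ and $\tilde T_{ext}$ induce the same topology on $\mathcal J$.

**ASTRAL/ONE** [5,9]. In each gene tree, independently keep one uniformly random copy from every species present. Then compute the same score on the reduced trees.

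In *exact* mode, each method returns a tree of maximum score. In *default* mode, which takes polynomial time, it maximizes over the trees whose bipartitions belong to a set $\Sigma$ built from the input. We need only one property of this set: if an input tree has exactly one copy of every species, then its bipartitions are in $\Sigma$.

## 3 Theoretical results

We describe the model, prove the quartet inequality together with identifiability, and then turn to consistency.

### 3.1 The duplication and loss model

Let $T$ be a rooted binary species tree on $S$, with $|S|\ge4$. Each edge $e$ has a finite length $\eta_e$, a duplication rate $\lambda_e\ge0$ and a loss rate $\mu_e\ge0$. In the GDL model [2], one gene copy starts at the root. Along an edge $e$, copies independently split in two at rate $\lambda_e$ and die at rate $\mu_e$. A copy that reaches an internal vertex of $T$ has two children, one on each outgoing edge, and these evolve independently.

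Let $G$ be the resulting genealogy, including its dead lineages. The gene tree $t$ is the unrooted tree that $G$ induces on the copies at the leaves of $T$. Four such copies display the same topology in $t$ as in $G$. The input trees are independent samples of $t$.

Let $\mathcal E$ be the event that no duplication or loss occurs. On $\mathcal E$, the gene tree is $T$ without its root, and

$$p:=\mathbf P[\mathcal E]=\exp\Big(-\sum_e(\lambda_e+\mu_e)\eta_e\Big)>0 .$$

**Weighted quartet counts.** Let $n_X$ be the number of copies in species $X$. We use one of two weightings throughout:

- *unit weights*, in which every copy has weight $1$;
- *normalized weights*, in which every copy in $X$ has weight $1/n_X$.

For distinct species $A,B,C,D$, the weight of a quadruple $(a,b,c,d)$ of copies, one from each, is the product of its four weights. Let $N_{AB|CD}$ be the total weight of the quadruples that display $ab|cd$. With unit weights, this is the count used by ASTRAL-multi. With normalized weights, it is the probability, given $t$, that ASTRAL/ONE keeps a quadruple displaying $ab|cd$. In both cases it is $0$ if one of the four species has no copy.

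These variables have finite means. Indeed, $N_{AB|CD}\le n_An_Bn_Cn_D\le n_A^4+n_B^4+n_C^4+n_D^4$. Each $n_X$ is stochastically dominated by the size of a pure-birth process at a fixed time, which is geometrically distributed [3].

### 3.2 Identifiability of the species tree

The idea of the proof is as follows. Suppose that $A$ and $B$ are sister species among the four, and trace the copies back to the speciation that separates them from $C$. If a quadruple displays the wrong topology $ac|bd$, then exchanging the ancestors of $b$ and $c$ gives ancestors that force the right one. Before the exchange, $a$ and $b$ had different ancestors, and so did $c$ and $d$. Different ancestors give a pair its smallest expected weight, so the exchange cannot lower the expected weight.

**Theorem 1 (Identifiability).** *Assume the GDL model of Section 3.1, and suppose that $T$ induces the unrooted quartet $AB|CD$. Then, for either weighting,*

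$$\mathbf E[N_{AB|CD}]\ \ge\ \max\big\{\mathbf E[N_{AC|BD}],\ \mathbf E[N_{AD|BC}]\big\}+p. \tag{1}$$

*In particular, the distribution of $t$ determines the unrooted topology of $T$.*

*Proof.* The rooted restriction of $T$ to the four species has a pair of sister leaves, which we may take to be $A,B$. Let $R$ be the lowest vertex of $T$ that is ancestral to $A$, to $B$, and to at least one of $C,D$, say $C$. Then $A$ and $B$ lie below one child of $R$, and neither $C$ nor $D$ lies below that child. The species $D$ may or may not descend from $R$. Since $A$ and $B$ play the same role, it suffices to compare $AB|CD$ with $AC|BD$.

*Origins.* Let $L$ be the set of copies at $R$, and let $H$ be $G$ with all strict descendants of these copies removed. The *origin* of a copy in a species below $R$ is its ancestor in $L$. A copy in any other species is its own origin. Thus origins are leaves of $H$. The set $L_X$ of possible origins for species $X$ is $L$ if $X$ descends from $R$, and is the set of copies in $X$ otherwise.

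For leaves $i,j,k,l$ of $H$, not necessarily distinct, write $ij|kl$ if the path from $i$ to $j$ shares no vertex with the path from $k$ to $l$. A path may consist of a single vertex. If copies $a,b,c,d$ in $A,B,C,D$ have origins $i,j,k,l$, then:

(a) *If $ij|kl$, the copies display $ab|cd$.* The path from $a$ to $b$ stays within the path from $i$ to $j$ and the subtrees below $i$ and $j$. The analogous statement holds for $c,d$, and the two regions are disjoint.

(b) *If the copies display $ac|bd$, then $ik|jl$.* The path from $a$ to $c$ contains the path from $i$ to $k$. This holds even when $i=k$, because $a$ and $c$ then descend from different children of $i$. Likewise, the path from $b$ to $d$ contains the path from $j$ to $l$.

Let $\mathcal A_i$ be the total weight of the copies in $A$ with origin $i$, and define $\mathcal B_j,\mathcal C_k,\mathcal D_l$ in the same way. Set

$$Z=\sum_{ij|kl}\mathcal A_i\mathcal B_j\,\mathcal C_k\mathcal D_l,\qquad Z'=\sum_{ij|kl}\mathcal A_i\mathcal B_k\,\mathcal C_j\mathcal D_l,$$

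where both sums range over the tuples $(i,j,k,l)\in L^3\times L_D$ with $ij|kl$. In $Z'$, the origins of $b$ and $c$ have been exchanged. By (a) and (b),

$$N_{AB|CD}\ge Z+\mathbf 1_{\mathcal E},\qquad N_{AC|BD}\le Z'. \tag{2}$$

The indicator may be added because, on $\mathcal E$, we have $N_{AB|CD}=1$, while $|L|=1$ leaves the sum $Z$ empty. It remains to show that $\mathbf E[Z']\le\mathbf E[Z]$.

*The exchange.* Write $\mathbf E_H$ for expectation conditional on $H$. Given $H$, the subtrees below the copies in $L$ are independent and identically distributed. Permuting them leaves every $n_X$, and hence the weight of every copy, unchanged.

**Lemma 1.** *Let $(X,Y)$ be $(B,A)$ or $(C,D)$, and let $\mathcal X_r,\mathcal Y_s$ be the corresponding total weights. If $r,r'\in L$, $s\in L_Y$ and $r\ne s$, then*

$$\mathbf E_H[\mathcal X_r\mathcal Y_s]\le\mathbf E_H[\mathcal X_{r'}\mathcal Y_s].$$

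*Proof (Lemma 1).* If $r'\ne s$, swapping the subtrees below $r$ and $r'$ shows that the two sides are equal.

Suppose that $r'=s$. Then $s\in L$, so $Y$ descends from $R$. Let $U$ be the most recent common ancestor of $X$ and $Y$. Let $M$ be the number of copies at $U$, and let $M_z$ be the number of them that descend from $z\in L$.

Given the history down to $U$, the two sides of $U$ evolve independently. By symmetry, each copy at $U$ has descendants of the same expected total weight $f(M)$ in $X$, and of the same expected total weight $h(M)$ in $Y$. With $F=f(M)h(M)\ge0$, and $F=0$ when $M=0$, this gives

$$\mathbf E_H[\mathcal X_r\mathcal Y_s]=\mathbf E_H[FM_rM_s]\le\mathbf E_H\Big[F\,\frac{M_r^2+M_s^2}{2}\Big]=\mathbf E_H[FM_s^2]=\mathbf E_H[\mathcal X_s\mathcal Y_s].$$

The second equality holds because swapping the subtrees below $r$ and $s$ does not change $F$. □

We now compare $Z'$ with $Z$. Given $H$, the weights in $A,B$ are independent of those in $C,D$, since only the former depend on the side of $R$ that contains $A$ and $B$. Moreover, $ij|kl$ implies $k\ne i$ and $j\ne l$. Applying Lemma 1 to each factor,

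$$\mathbf E_H[Z']=\sum_{ij|kl}\mathbf E_H[\mathcal A_i\mathcal B_k]\,\mathbf E_H[\mathcal C_j\mathcal D_l]\ \le\ \sum_{ij|kl}\mathbf E_H[\mathcal A_i\mathcal B_j]\,\mathbf E_H[\mathcal C_k\mathcal D_l]=\mathbf E_H[Z].$$

Taking expectations and using (2) proves (1).

The three expectations in (1) depend only on the distribution of $t$. That distribution therefore determines every quartet of $T$, and so its unrooted topology. □

### 3.3 Statistical consistency of ASTRAL/ONE and ASTRAL-multi

The two weightings in Theorem 1 give the two consistency theorems of [9].

**Theorem 2 (Statistical Consistency: ASTRAL/ONE).** *Let $t_1,t_2,\dots$ be independent, error-free gene trees from the GDL model of Section 3.1. Almost surely, for all sufficiently large $K$, ASTRAL/ONE applied to $t_1,\dots,t_K$ returns the unrooted topology of $T$, in both exact and default mode.*

**Theorem 3 (Statistical Consistency: ASTRAL-multi).** *Under the same assumptions, the same conclusion holds for ASTRAL-multi.*

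*Proof (Theorems 2 and 3).* Use normalized weights for ASTRAL/ONE and unit weights for ASTRAL-multi. Fix a candidate $\tilde T$ other than the unrooted topology of $T$. Let $\Delta_g$ be the contribution of $t_g$ to the score of $T$ minus its contribution to the score of $\tilde T$. The $\Delta_g$ are independent, identically distributed and integrable.

As noted in [13], four copies from at most three species contribute nothing to $\Delta_g$. There is only one unrooted tree on those species, so $T_{ext}$ and $\tilde T_{ext}$ agree on the four copies. Grouping the remaining quadruples by their set $\mathcal Q$ of four species gives

$$\mathbf E[\Delta_g]=\sum_{\mathcal Q}\big(\mathbf E[N_{T^{\mathcal Q}}]-\mathbf E[N_{\tilde T^{\mathcal Q}}]\big).$$

Here $T^{\mathcal Q}$ and $\tilde T^{\mathcal Q}$ are the induced quartets, and an unresolved quartet has count $0$. By (1), each term is nonnegative, and it is at least $p$ when the two quartets differ. They differ for some $\mathcal Q$, so $\mathbf E[\Delta_g]\ge p$.

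There are finitely many candidates. By the strong law of large numbers, $T$ is almost surely the unique maximizer of the score for all large $K$. This settles exact mode.

Since $p>0$, the event $\mathcal E$ almost surely occurs for some $t_g$. That tree equals the unrooted $T$ and is unchanged by the sampling step of ASTRAL/ONE. For all $K\ge g$, the set $\Sigma$ therefore contains every bipartition of $T$. Thus $T$ is feasible in default mode, and it is returned for all large $K$. □

## 4 Discussion and Conclusion

The three theorems of [9] follow from one exchange of ancestors. Because the proof conditions on all of $H$, it needs no symmetry of the genealogy above $R$. Because absent species contribute weight zero, it needs no conditioning on survival.

As in [9], the single copy at the root is only a convenience. Suppose that the process starts from $n_0\ge1$ copies joined by any rooted binary tree, possibly random, with $\mathbf E[n_0^4]<\infty$. That tree becomes part of $H$, the means remain finite, and the comparison of $Z$ with $Z'$ is unchanged. On $\mathcal E$, the four descendants of any one initial copy display $ab|cd$ and have positive weight. They are not counted in $Z$, since $a$ and $c$ share an origin. So (1) holds with some positive constant in place of $p$, which gives identifiability and consistency in exact mode. Default mode is also consistent provided that $T$ has positive probability as a gene tree, the condition used in [9]. This holds, for example, when loss can occur on both edges below the root.

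If only identifiability is wanted, and $(\lambda_e+\mu_e)\eta_e>0$ on every edge, then copy numbers alone suffice. For a vertex $V$ of $T$ carrying $n_V$ copies, put $\kappa(V)=\mathbf E[n_V^2]/\mathbf E[n_V]^2$. If species $X\neq Y$ have most recent common ancestor $U$, then conditioning on $n_U$ gives

$$\frac{\mathbf E[n_Xn_Y]}{\mathbf E[n_X]\,\mathbf E[n_Y]}=\kappa(U).$$

If $V$ is a child of $U$, the number of descendants at $V$ of one copy at $U$ has some mean $m>0$ and variance $\sigma^2>0$. Then $\kappa(V)=\kappa(U)+\sigma^2/(m^2\mathbf E[n_U])>\kappa(U)$. Among any three species, the sister pair therefore has the largest ratio, and these triples determine even the rooted tree. Reading shared history from covariances is a standard idea, and gene content has been used for tree estimation before (see, e.g., [6]). This shortcut says nothing about ASTRAL, for which (1) is needed.

Finally, we have not reproved the extensions to ILS in [7,11]. With ILS, the ancestral copies no longer force a quartet topology as they do in (a) and (b). It would be interesting to know whether the exchange can shorten those proofs as well.

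## References

1. Allman, E.S., Degnan, J.H., Rhodes, J.A.: Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. Journal of Mathematical Biology **62**(6), 833–862 (2011)
2. Arvestad, L., Lagergren, J., Sennblad, B.: The gene evolution model and computing its associated probabilities. Journal of the ACM **56**(2) (2009)
3. Athreya, K.B., Ney, P.E.: Branching Processes. Springer (1972)
4. Bandelt, H.J., Dress, A.: Reconstructing the shape of a tree from observed dissimilarity data. Advances in Applied Mathematics **7**(3), 309–343 (1986)
5. Du, P., Hahn, M.W., Nakhleh, L.: Species tree inference under the multispecies coalescent on data with paralogs is accurate. bioRxiv 498378 (2019)
6. Gu, X., Zhang, H.: Genome phylogenetic analysis based on extended gene contents. Molecular Biology and Evolution **21**(7), 1401–1408 (2004)
7. Hill, M., Legried, B., Roch, S.: Species tree estimation under joint modeling of coalescence and duplication: sample complexity of quartet methods. Annals of Applied Probability **32**(6), 4681–4705 (2022)
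8. Legried, B.: Anomaly zones for uniformly sampled gene trees under the gene duplication and loss model. arXiv:2309.01663 (2023)
9. Legried, B., Molloy, E.K., Warnow, T., Roch, S.: Polynomial-time statistical estimation of species trees under gene duplication and loss. Journal of Computational Biology **28**(5), 452–468 (2021). Preprint: bioRxiv 821439 (2019)
10. Maddison, W.: Gene trees in species trees. Systematic Biology **46**(3), 523–536 (1997)
11. Markin, A., Eulenstein, O.: Quartet-based inference methods are statistically consistent under the unified duplication-loss-coalescence model. arXiv:2004.04299 (2020)
12. Mirarab, S., Reaz, R., Bayzid, M.S., Zimmermann, T., Swenson, M.S., Warnow, T.: ASTRAL: genome-scale coalescent-based species tree estimation. Bioinformatics **30**(17), i541–i548 (2014)
13. Rabiee, M., Sayyari, E., Mirarab, S.: Multi-allele species reconstruction using ASTRAL. Molecular Phylogenetics and Evolution **130**, 286–296 (2019)
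14. Rasmussen, M.D., Kellis, M.: Unified modeling of gene duplication, loss, and coalescence using a locus tree. Genome Research **22**(4), 755–765 (2012)
15. Semple, C., Steel, M.: Phylogenetics. Oxford University Press (2003)
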